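# Rotation Breaks the Damping Barrier: Birth of Small Modes under K-FAC in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Damping is the standard safeguard of curvature-based optimizers, and it also affects what they learn first. In deep matrix factorization with an aligned target, K-FAC with damping $\lambda$ treats every singular mode below a polynomial threshold in $\lambda$ as gradient descent (GD) does, and delays its birth. We ask whether this protection survives when an already learned mode has to rotate. At every depth $L\ge3$, we prove that an arbitrarily small fixed rotation of the target removes it as $\lambda\to0$. From a balanced initialization, a mode as small as $\exp(-c/\sqrt\lambda)$ is learned in bounded time. For polynomially small modes, the whole trajectory converges to that of undamped K-FAC. The exponential scale is sharp, since the barrier returns below $\exp(-C/\sqrt\lambda)$. With factored damping the transition occurs at $\exp(-\Theta(\lambda^{-1/4}))$, whereas joint Gauss–Newton keeps its barrier for every target. The collapse is therefore caused by preconditioning the layers separately.

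## 1 Introduction

Depth makes gradient descent learn the components of a matrix one after another. A singular value of initial size $s$ needs time of order $s^{1-p}$ to emerge, where $p=2-2/L$. Curvature correction removes this delay, and damping is expected to bring it back. Sabanayagam and Lucey (2026) make this expectation precise for K-FAC. If the factors are balanced and aligned with the target, a mode with target $\mu$ reaches the level $b$ at time

$$
T^{\rm birth}(s,b)=\frac1L\log\frac{\mu-s}{\mu-b}+\lambda\,T^{\rm birth}_{\rm GD}(s,b),
\qquad T^{\rm birth}_{\rm GD}(s,b)\sim\frac{s^{1-p}}{\mu(L-2)}\quad(s\to0). \tag{1}
$$

Damping thus defines a spectral threshold $\lambda^{1/p}$, below which modes behave as under GD.

For GD, alignment is a convenience, because balance alone implies the barrier. K-FAC does not conserve balance. It can also give two entries of one layer learning rates that differ by a factor $1/\lambda$, and aligned trajectories never couple these entries. We therefore ask:

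> *How small must a mode be for damping to hold it back while another mode is rotating?*

We study the smallest model in which the question arises, with one learned mode and one dormant mode. We keep balance, full observation and the optimizer unchanged, and perturb only the target. **Our contributions** are:

**(1) Collapse of the barrier.** For an open set of targets arbitrarily close to the aligned one, the loss decays at a rate independent of $s$ and $\lambda$ whenever $\log(1/s)\le c/\sqrt\lambda$. For polynomially small seeds, the second term of (1) disappears in the limit.

**(2) The scale of the true threshold.** The barrier persists when $\log(1/s)\ge C/\sqrt\lambda$. With factored damping, the critical order is $\lambda^{-1/4}$.

**(3) A separation that aligned modes cannot detect.** K-FAC and joint Gauss–Newton have the same aligned dynamics after rescaling time and damping. After an arbitrarily small rotation, their birth times can differ by a factor $\exp(c/\sqrt\lambda)$.

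## 2 Related Work

**Training dynamics in matrix factorization.** Saxe et al. (2014) introduce the decoupled mode analysis. Arora et al. (2018, 2019) use balance to derive singular value dynamics for GD without alignment, and Li et al. (2021) connect these dynamics to greedy rank growth. The closest work is Sabanayagam and Lucey (2026), from which we take the block-damped flow, the notion of birth time and the law (1). Their results assume alignment, and we determine a regime in which that assumption decides the outcome.

**Curvature correction and damping.** K-FAC and its factored damping are due to Martens and Grosse (2015). Bernacchia et al. (2018) and Kerekes et al. (2021) show that natural gradient removes the effect of depth on the product. Huh (2020) derives a conservation law for curvature-corrected flows and observes that block-diagonal approximation compromises the stability of the parameters. This is a qualitative precedent for our work, and Proposition 1 is a routine damped version of the conservation argument. For two factors, Xu et al. (2023) prove low-rank recovery with a damped preconditioner in the symmetric case, while Singh (2026) reports that a related preconditioner flattens the spectrum. To our knowledge, neither the collapse of the damping barrier nor its exponential threshold appears in earlier work.

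## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the spectral norm and $\sigma_1(X)\ge\sigma_2(X)$ for the singular values of a $2\times2$ matrix. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the depth and the target, but never on $s$, $\lambda$ or time. All results concern sufficiently small $\lambda>0$.

**Deep matrix factorization.** Let $L\ge3$, $W_\ell\in\mathbb R^{2\times2}$ and $W=W_L\cdots W_1$. The loss is $\frac12\|R\|_F^2$, where $R=M-W$. Set

$$
A_\ell=W_{\ell-1}\cdots W_1,\qquad B_\ell=W_L\cdots W_{\ell+1},\qquad \mathcal K_\ell X=B_\ell B_\ell^\top XA_\ell^\top A_\ell .
$$

Empty products equal $I$, so $W=B_kA_{k+1}$ for $0\le k\le L$.

**Optimizer conventions.** Every flow has the form $\dot W_\ell=B_\ell^\top Y_\ell A_\ell^\top$.

| Optimizer | $Y_\ell$ |
|---|---|
| GD | $R$ |
| Joint Gauss–Newton | $(\sum_j\mathcal K_j+\lambda)^{-1}R$ |
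| K-FAC, block damping | $(\mathcal K_\ell+\lambda)^{-1}R$ |
| K-FAC, factored damping | $(B_\ell B_\ell^\top+\sqrt\lambda)^{-1}R\,(A_\ell^\top A_\ell+\sqrt\lambda)^{-1}$ |

These are the usual preconditioned gradients, rewritten using $(J^\top J+\lambda)^{-1}J^\top=J^\top(JJ^\top+\lambda)^{-1}$. Unless stated otherwise, K-FAC means block damping. With $f(z)=z/(z+\lambda)$, it satisfies

$$
\dot W=\mathcal HR,\qquad \mathcal H=\sum_\ell f(\mathcal K_\ell),\qquad 0\preceq f(\mathcal K_\ell)\preceq I,\qquad \|\dot W_\ell\|_F\le\frac{\|R\|_F}{2\sqrt\lambda}. \tag{2}
$$

In particular, $\|R\|_F$ is nonincreasing and the flow exists for all time.

## 4 A Framework for Misaligned Modes

**Assumption 1 (Balanced initialization).** $W_\ell(0)=\operatorname{diag}(1,s^{1/L})$ for every $\ell$, with $0<s\le\sqrt\lambda$.

Since $p<2$, this covers every seed below the aligned threshold $\lambda^{1/p}$.

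**Assumption 2 (Nearly aligned target).** For a fixed $\mu\in(0,1)$, the misalignment $\rho=\|M-\operatorname{diag}(1,\mu)\|_F$ is at most a sufficiently small constant $\rho_0(L,\mu)$.

**Assumption 3 (Misalignment of rotation type).** Let $\mathcal C$ be the open cone of $2\times2$ matrices $X$ with positive entries such that $X_{11}<X_{22}$, $X_{12}^2<X_{21}X_{22}$ and $X_{21}^2<X_{12}X_{22}$. Then

$$
\hat M=\begin{pmatrix}1-M_{11}&M_{12}\\-M_{21}&M_{22}\end{pmatrix}\in\mathcal C .
$$

Both assumptions on the target hold for

$$
M=\begin{pmatrix}1&0\\0&\mu\end{pmatrix}\begin{pmatrix}\cos\vartheta&\sin\vartheta\\-\sin\vartheta&\cos\vartheta\end{pmatrix}
$$

with any sufficiently small $\vartheta>0$, and for all nearby targets. The flows act blockwise on block-diagonal matrices, so these examples embed in every dimension.

For fixed $0<b<\sigma_2(M)$, the *birth time* $T^{\rm birth}(s,b)$ is the first time at which $\sigma_2(W)=b$. Joint Gauss–Newton provides the reference behavior.

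**Proposition 1 (Joint curvature keeps the barrier).** Under Assumption 1, for every target, joint Gauss–Newton satisfies

$$
T^{\rm birth}(s,b)\ge\frac{\lambda\,(s^{1-p}-b^{1-p})}{(L-2)\|R(0)\|_F}.
$$

## 5 K-FAC Specific Results

All proofs are in the appendix.

**Theorem 1 (Collapse of the birth barrier).** Under Assumptions 1–3, there are $c,C,\eta>0$ such that K-FAC satisfies the following.

(a) If $\log(1/s)\le c/\sqrt\lambda$, then for all $t\ge0$,
$$\|W(t)-M\|_F\le2e^{-t/2}\|W(0)-M\|_F .$$

(b) If $\log(1/s)\le\lambda^{-\eta}$, then $W$ is uniformly close to the undamped trajectory:
$$\sup_{t\ge0}\big\|W(t)-M-e^{-Lt}(W(0)-M)\big\|_F\le C\lambda^\eta .$$

**Theorem 2 (Return of the barrier).** Under Assumptions 1 and 2, there is $C=C(L,\mu)$ with the following property. If

$$\tilde s:=\lambda^{-3L}e^{C\rho/\sqrt\lambda}\,s\le1,$$

then K-FAC satisfies $\sigma_2(W(t))\le\lambda$ for all $t\le\tilde s^{\,1-p}$.

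**Theorem 3 (Factored damping).** Under Assumptions 1–3, there are $c,b_0>0$ such that K-FAC with factored damping has $T^{\rm birth}(s,b_0)\le1$ whenever $\log(1/s)\le c\lambda^{-1/4}$. Conversely, Theorem 2 holds for this flow with $e^{C\rho\lambda^{-1/4}}$ in place of $e^{C\rho/\sqrt\lambda}$.

**Interpretation and insights.** By Weyl's inequality, Theorem 1(a) bounds the birth time by $2\log\frac{2\|R(0)\|_F}{\sigma_2(M)-b}$. The resulting birth times for block damping are as follows, where $c$ is small and $C$ is large.

| Seed | Aligned target | Rotated target |
|---|---|---|
| $s=\lambda^k$, $k>L/(L-2)$ | $\asymp\lambda^{1-k(p-1)}\to\infty$ | bounded, undamped trajectory in the limit |
| $s=e^{-c/\sqrt\lambda}$ | $e^{\Theta(1/\sqrt\lambda)}$ | bounded |
| $s\le e^{-C/\sqrt\lambda}$ | $\asymp\lambda s^{1-p}$ | at least $s^{(1-p)/2}$ |

A heuristic linearization explains the scale. Let $x$ be the small singular value of $W_1$, and let $\beta$ be the weight with which $W_2$ feeds that hidden direction into the learned mode. The product $\beta x$ helps to rotate the learned mode. The preconditioner multiplies the gradient of $\beta$ by $1/\lambda$ and that of $x$ by about one. Hence

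$$\dot\beta\approx\rho x/\lambda,\qquad\dot x\approx\rho\beta,$$

and both grow at rate $\rho/\sqrt\lambda$, however small they are.

This calculation concerns only the first hidden layer and soon ceases to be valid. The proof instead uses an invariant cone of the nonlinear flow. Inside it, the instability passes through the hidden layers one at a time, and reaches the last within time $O(\sqrt\lambda\log(1/s))$.

> *A rotating mode recruits dormant hidden directions, and these directions then carry the next mode. Damping prevents this only for exponentially small seeds.*

## 6 Conclusion

Under K-FAC, the birth time of a mode depends on what the other modes are doing. A small rotation moves the damping threshold from a power of $\lambda$ to $\exp(-\Theta(\lambda^{-1/2}))$, or to $\exp(-\Theta(\lambda^{-1/4}))$ with factored damping.

Our results concern continuous time and two interacting modes. They identify the order of the exponent but not its constant. Theorem 2 allows every small misalignment, while collapse is proved only under Assumption 3. Other sign patterns and random initializations remain open.

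## Appendix A: An Invariant Cone

Appendices A–C concern block damping under Assumptions 1–3.

### A.1 Dynamics in a Moving Frame

By (2), $W(t)=W(0)+O(t)$. We work on $[0,t_0]$, where $t_0\le1$ is a sufficiently small constant. Define

$$
m=W_{11},\qquad\sigma=\frac{\det W}{m},\qquad U=\begin{pmatrix}1&-W_{21}/m\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}-1&-W_{12}/m\\0&1\end{pmatrix}.
$$

Then $\Sigma:=U^\top WV=\operatorname{diag}(-m,\sigma)$, with $m\asymp1$ and $\sigma_2(W)\asymp|\sigma|$. Both $U^\top U$ and $V^\top V$ equal $I+O(t_0)$. The matrix $\hat R=U^{-1}RV^{-\top}=\hat M+O(s+t_0)$ stays in a fixed compact subset of $\mathcal C$.

For $1\le\ell\le L$ and $0\le k\le L$, set

$$
E^{(\ell)}=U^\top\big(f(\mathcal K_\ell)R\big)V,\qquad P^{(k)}=V^\top A_{k+1}^\top A_{k+1}V,\qquad Q^{(k)}=U^\top B_kB_k^\top U .
$$

The matrices $E^{(\ell)}$ are bounded. Let $E^{\le k}$ and $E^{>k}$ denote their partial sums. Differentiation gives

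$$
\dot\sigma=\sum_\ell E^{(\ell)}_{22},\qquad V^{-1}\dot V=\frac1m\sum_\ell E^{(\ell)}_{12}\;e_1e_2^\top .
$$

While $\sigma>0$, we also have

$$
\dot A_{k+1}=A_{k+1}W^{-1}\sum_{\ell\le k}f(\mathcal K_\ell)R,\qquad \dot B_k=\Big(\sum_{\ell>k}f(\mathcal K_\ell)R\Big)W^{-1}B_k. \tag{3}
$$

Suppressing the index $k$ on $N$, $P$ and $Q$, it follows that

$$
\frac{d}{dt}(A_{k+1}V)=A_{k+1}VN,\qquad \dot P=N^\top P+PN,\qquad
N=\begin{pmatrix}-E^{\le k}_{11}/m&E^{>k}_{12}/m\\E^{\le k}_{21}/\sigma&E^{\le k}_{22}/\sigma\end{pmatrix}. \tag{4}
$$

Finally, $W=B_kA_{k+1}$ gives

$$
Q=\Sigma P^{-1}\Sigma=\frac1{\det P}\begin{pmatrix}m^2P_{22}&m\sigma P_{12}\\m\sigma P_{12}&\sigma^2P_{11}\end{pmatrix}. \tag{5}
$$

### A.2 Positivity of the Layer Updates

Let $g_1^{(\ell)},g_2^{(\ell)}$ be the row sums of $\bar Q=Q^{(\ell)}/\|B_\ell\|^2$. Let $h_1^{(\ell)},h_2^{(\ell)}$ be the row sums of $\bar P=P^{(\ell-1)}/\|A_\ell\|^2$. All four are $O(1)$. Put

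$$
\phi_\ell=f\big(\sigma_1(B_\ell)^2\sigma_2(A_\ell)^2\big),\qquad\psi_\ell=f\big(\sigma_2(B_\ell)^2\sigma_1(A_\ell)^2\big).
$$

**Lemma 1 (Positivity).** Suppose that $\sigma>0$ and $P^{(k)}_{12}\ge0$ for all $k$ at some time $t\le t_0$. Then for every layer and every $(i,j)\ne(1,1)$, omitting the layer index,

$$
E_{ij}\gtrsim f(\|A\|^2\|B\|^2)\,(\phi g_i+\psi h_j)>0,\qquad E_{22}\gtrsim h_2E_{21}.
$$

*Proof.* Let $S_B=BB^\top/\|B\|^2$ have eigenvalues $1,x$, and let $S_A=A^\top A/\|A\|^2$ have eigenvalues $1,y$. Set

$$\kappa=\|A\|^2\|B\|^2/\lambda,\qquad\delta=\kappa^2xy,\qquad\Delta=(1+\kappa)(1+\kappa x)(1+\kappa y)(1+\kappa xy).$$

Evaluating both sides on the four product eigenvectors of $\mathcal K$ verifies the identity

$$
\begin{aligned}
\Delta\,f(\mathcal K)R={}&\kappa S_BRS_A+\big[\kappa^2y(1+x)S_BR+\kappa^2x(1+y)RS_A-\delta R\big]\\
&+\kappa\delta\big[(1+y)S_BR+(1+x)RS_A-S_BRS_A\big]+\delta^2R .
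\end{aligned}
$$

Multiply by $U^\top$ on the left and $V$ on the right. The matrices $S_BRS_A$, $S_BR$, $RS_A$ and $R$ become

$$\bar Q\hat R\bar P,\qquad\bar Q\hat RV^\top V,\qquad U^\top U\hat R\bar P,\qquad U^\top U\hat RV^\top V .$$

By (5), all factors have nonnegative entries. Moreover, $V^\top V=P^{(0)}$ and $U^\top U=Q^{(L)}$ are entrywise at least $I$. The $(i,j)$ entries of the four products are therefore comparable to $g_ih_j$, $g_i$, $h_j$ and $1$. It remains to control the negative term in each bracket.

**First bracket.** Since $\bar Q_{ii}\ge x$ and $\bar P_{jj}\ge y$, the positive terms contribute at least $2\delta\hat R_{ij}$. The negative term is at most $\frac32\delta\hat R_{ij}$ in size when $t_0$ is small. Thus this bracket is comparable to $\kappa^2(yg_i+xh_j)$.

**Second bracket.** It is $\lesssim g_i+h_j$. Up to an error $O(t_0)(g_i+h_j)$, it is at least the $(i,j)$ entry of

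$$(\operatorname{tr}\bar P)\bar Q\hat R+(\operatorname{tr}\bar Q)\hat R\bar P-\bar Q\hat R\bar P .$$

With $i'=3-i$ and $j'=3-j$, this entry equals

$$
\hat R_{ij}D+\hat R_{i'j}\bar Q_{12}\bar P_{j'j'}+\hat R_{ij'}\bar Q_{i'i'}\bar P_{12}-\hat R_{i'j'}\bar Q_{12}\bar P_{12}, \tag{6}
$$

where $D=\bar Q_{ii}\bar P_{jj}+\bar Q_{ii}\bar P_{j'j'}+\bar Q_{i'i'}\bar P_{jj}$. Positive semidefiniteness gives

$$
D\ge(\operatorname{tr}\bar Q)\bar P_{jj}\ge2\bar Q_{12}\bar P_{jj},\qquad D\ge(\operatorname{tr}\bar P)\bar Q_{ii}\ge2\bar Q_{ii}\bar P_{12},\qquad D\ge2\bar Q_{12}\bar P_{12}.
$$

Both traces are comparable to one, so the three positive terms of (6) have sum $\gtrsim g_i+h_j$.

This sum is also at least twice the size of the negative term. For $(i,j)=(2,2)$, use $\hat R_{11}<\hat R_{22}$ and the last bound on $D$. For $(1,2)$, the sum is at least

$$
\bar Q_{12}(2\hat R_{12}\bar P_{22}+\hat R_{22}\bar P_{11})\ge2\sqrt{\hat R_{12}\hat R_{22}}\;\bar Q_{12}\bar P_{12}\ge2\hat R_{21}\bar Q_{12}\bar P_{12}.
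$$

The case $(2,1)$ is symmetric. For small $t_0$, the second bracket is therefore comparable to $g_i+h_j$.

**Conclusion.** We have shown that

$$
\Delta E_{ij}\asymp\kappa g_ih_j+\kappa^2y(1+\kappa x)g_i+\kappa^2x(1+\kappa y)h_j+\delta^2 .
$$

Termwise comparison gives $E_{22}\gtrsim h_2E_{21}$. The second and fourth terms have sum

$$\gtrsim g_i\kappa^2y(1+\kappa x+\kappa^2x^2y)\ge\tfrac12g_i\kappa^2y(1+\kappa x)(1+\kappa xy).$$

Dividing by $\Delta$ gives $E_{ij}\gtrsim\frac{\kappa}{1+\kappa}\phi g_i$. The third and fourth terms give the bound with $\psi h_j$ in the same way. ∎

### A.3 Preservation of the Cone

**Lemma 2 (Invariance).** On $[0,t_0]$, $\sigma$ is increasing, and for all $k$,

$$P^{(k)}_{12}\ge0,\qquad P^{(k)}_{11}\gtrsim1,\qquad Q^{(k)}_{11}\gtrsim1 .$$

Consequently, for every layer and every $(i,j)\ne(1,1)$,

$$
E_{ij}\gtrsim\phi g_i+\psi h_j,\qquad E_{22}\gtrsim h_2E_{21}. \tag{7}
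$$

*Proof.* The closed conditions $\sigma\ge s$ and $P^{(k)}_{12}\ge0$ hold initially. Whenever they all hold, Lemma 1 gives $\dot\sigma>0$. If in addition $P_{12}=0$ for some $k$, then (4) gives $\dot P_{12}=N_{12}P_{11}+N_{21}P_{22}>0$. Hence the conditions persist up to $t_0$.

Equation (4) now yields

$$\frac d{dt}\log P_{11}\ge2N_{11},\qquad\frac d{dt}\log\frac{P_{22}}{\det P}\ge-2N_{11}.$$

Both logarithms start at zero, and $N_{11}=O(1)$. With (5), this proves the two lower bounds. Thus $\|A_\ell\|,\|B_\ell\|\gtrsim1$, and (7) follows from Lemma 1. ∎

## Appendix B: Propagation Through the Layers

**Proposition 2 (Escape).** For a sufficiently large constant $C_1$, let $t_1=C_1\sqrt\lambda\log(1/s)$. Then $\sigma(T)\gtrsim T$ for all $T\in[t_1,t_0]$.

*Proof.* Fix such a $T$. Since $T\ge\sqrt\lambda$, (2) gives $\|W_\ell\|\lesssim T/\sqrt\lambda$ on $[0,T]$. Consider the statements

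$$
(\mathrm H_\ell):\qquad h_2^{(\ell)}\gtrsim T\quad\text{and}\quad\phi_\ell\gtrsim1\quad\text{on }[(\ell-1)T/L,\,T].
$$

Statement $(\mathrm H_1)$ holds because $A_1=I$. Since $g_2^{(L)}\ge1$, statement $(\mathrm H_L)$ and (7) give $\dot\sigma\gtrsim1$ on an interval of length $T/L$, which proves the proposition. It therefore suffices to show, for $1\le k<L$, that $(\mathrm H_1),\dots,(\mathrm H_k)$ imply either $\sigma(T)\gtrsim T$ or $(\mathrm H_{k+1})$.

**A monotone quantity.** Write $P=P^{(k)}$ and $\theta=P_{12}/P_{11}\ge0$. From (4) and $P_{22}/P_{11}\ge\theta^2$,

$$
\dot\theta\ge N_{12}-N_{11}\theta+\theta\,(N_{22}-\theta N_{21}).
$$

By (7) and the induction hypothesis, there is a constant $\nu_0\in(0,1)$ with $N_{22}\ge2\nu_0TN_{21}$ on $[(k-1)T/L,T]$. Put $\Theta=e^{C_0t}\theta$, where the constant $C_0$ bounds $|N_{11}|$. At every time in this interval with $\theta\le\nu_0T$, we obtain

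$$
\dot\Theta\gtrsim E^{(k+1)}_{12}+\frac{\theta E^{(k)}_{22}}{\sigma}\ge0. \tag{8}
$$

**Three alternatives.** At each such time, at least one of the following holds:

$$
\text{(i) }\dot\sigma\gtrsim1,\qquad\text{(ii) }\dot\Theta\gtrsim1,\qquad\text{(iii) }\dot\Theta\gtrsim\frac{\Theta+s^2}{\sqrt\lambda}.
$$

To see this, note that (5), (7) and $(\mathrm H_k)$ give

$$
E^{(k)}_{22}\gtrsim g_2^{(k)}\asymp\frac{m\sigma P_{12}+\sigma^2P_{11}}{m^2P_{22}+\sigma^2P_{11}}. \tag{9}
$$

If $\sigma^2P_{11}\ge m^2P_{22}$, then (i) holds. Assume the contrary. Then

$$
\frac{P_{22}}{P_{11}}\gtrsim s^2,\qquad\frac{\theta E^{(k)}_{22}}\sigma\gtrsim\frac{P_{12}^2}{P_{11}P_{22}} .
$$

If $P_{12}^2\ge P_{11}P_{22}/2$, then (ii) holds. If $\phi_{k+1}\ge1/2$, then $E^{(k+1)}_{12}+E^{(k+1)}_{22}\gtrsim g_1^{(k+1)}+g_2^{(k+1)}\gtrsim1$, so (i) or (ii) holds.

In the remaining case,

$$
\min(P_{11},P_{22})\lesssim\frac{\det P}{\operatorname{tr}P}\asymp\sigma_2(A_{k+1})^2\lesssim\lambda .
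$$

Since $P_{11}\gtrsim1$, the minimum is $P_{22}$. Lemma 2 gives $g_1^{(k+1)}\gtrsim\|B_{k+1}\|^{-2}$, and hence

$$E^{(k+1)}_{12}\gtrsim\phi_{k+1}g_1^{(k+1)}\gtrsim\frac{\sigma_2(A_{k+1})^2}\lambda\gtrsim\frac{P_{22}}\lambda .$$

Now (8) and the arithmetic–geometric mean inequality give

$$
\dot\Theta\gtrsim\frac{P_{22}}{\lambda P_{11}}+\frac{P_{12}^2}{P_{11}P_{22}}\gtrsim\frac{s^2}{\lambda}+\frac{\theta}{\sqrt\lambda},
$$

which implies (iii).

**Duration of the alternatives.** Let $0<\nu\le\nu_0$, and suppose that $\theta\le\nu T$ throughout $[(k-1)T/L,kT/L]$. The functions $\sigma$, $\Theta$ and $\log(\Theta+s^2)$ are nondecreasing there. Their total increments bound the time spent in (i), (ii) and (iii), so

$$
T/L\lesssim\sigma(T)+\nu T+\sqrt\lambda\log(1/s).
$$

The implied constant does not depend on $\nu$ or $C_1$. Choosing $\nu$ small and $C_1$ large gives $\sigma(T)\gtrsim T$.

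**Passage to the next layer.** Otherwise, $\theta$ exceeds $\nu T$ at some time in that interval. By (8), $\Theta$ cannot decrease while $\theta\le\nu T$. Thus $\theta\gtrsim T$ on $[kT/L,T]$. On this interval,

$$h_2^{(k+1)}\asymp\frac{P_{12}+P_{22}}{\operatorname{tr}P}\ge\tfrac12\min(1,\theta)\gtrsim T .$$

Using $B_k=B_{k+1}W_{k+1}$, the bound $\|B_k\|^2\ge Q^{(k)}_{11}$ and (5), we also get

$$
\|B_{k+1}\|^2\sigma_2(A_{k+1})^2\gtrsim\frac{\lambda}{T^2}\cdot\frac{P_{22}}{\det P}\cdot\frac{\det P}{\operatorname{tr}P}\ge\frac{\lambda}{T^2}\cdot\frac{\theta^2}{1+\theta^2}\gtrsim\lambda .
$$

Hence $\phi_{k+1}\gtrsim1$, which proves $(\mathrm H_{k+1})$. ∎

## Appendix C: Proof of Theorem 1

By decreasing $c$, we can make $t_1\le C_1c$ smaller than any prescribed constant. Define

$$\chi_\ell=\sqrt\lambda\,\|A_\ell^{-1}\|\,\|B_\ell^{-1}\|,\qquad\text{so that}\qquad\|I-f(\mathcal K_\ell)\|=\frac{\chi_\ell^2}{1+\chi_\ell^2}.$$

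A small $\chi_\ell$ means that layer $\ell$ is effectively undamped.

**Decay of the inverse prefixes.** On $[t_1,t_0]$, Proposition 2 and $s\le\sqrt\lambda$ give $\sigma\asymp t$. By (2),

$$\sigma_2(B_1)\ge\sigma_2(W)/\|W_1\|\gtrsim\sqrt\lambda .$$

Thus $\psi_1\gtrsim1$, and (7) gives $E^{(1)}_{22}\gtrsim1$.

For $1\le k<L$, let $n_1,n_2$ be the row norms of $(A_{k+1}V)^{-1}=\Sigma^{-1}U^\top B_k$. Note that $n_1\lesssim\|B_k\|$. By (4), this inverse has derivative $-N(A_{k+1}V)^{-1}$, so for some constants $c',C'>0$,

$$
\dot n_1\le C'(n_1+n_2),\qquad\dot n_2\le(C'n_1-c'n_2)/t .
$$

Set $\gamma=\frac12\min(1,c')$ and $K=\max(4C',C'/c')$. Substitution shows that

$$(t_1/t)^\gamma(Kt,1)\qquad\text{and}\qquad e^{C'(1+K)t}(1,K)$$

are supersolutions of this cooperative linear system on $[t_1,t_2]$, for any sufficiently small constant $t_2\le t_0$. Multiply them by $n_2(t_1)$ and $n_1(t_1)$, respectively, and add. The comparison principle gives

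$$
\|A_\ell^{-1}(t)\|\lesssim(t_1/t)^\gamma\|A_\ell^{-1}(t_1)\|+\|B_{\ell-1}(t_1)\|\qquad(\ell\ge2).
$$

With $J=\operatorname{diag}(1,-1)$, the substitution $W_\ell\mapsto JW_{L+1-\ell}^\top J$, $M\mapsto JM^\top J$ preserves the flow and all three assumptions. Choosing constants valid for both problems, we also obtain

$$
\|B_\ell^{-1}(t)\|\lesssim(t_1/t)^\gamma\|B_\ell^{-1}(t_1)\|+\|A_{\ell+1}(t_1)\|\qquad(\ell\le L-1).
$$

Put $\tau=t_1/\sqrt\lambda$. At time $t_1$, every layer has norm $O(\tau)$ and $\|W^{-1}\|\lesssim1/t_1$. We have $A_\ell^{-1}=W^{-1}B_{\ell-1}$ and $B_\ell^{-1}=A_{\ell+1}W^{-1}$. For $2\times2$ matrices we also have, at time $t_1$,

$$\|A_\ell^{-1}\|\|B_\ell^{-1}\|=\frac{\|A_\ell\|\|B_\ell\|\,|\det W_\ell|}{\det W}\lesssim\frac{\tau^{L+1}}{t_1}.$$

Insert these estimates and use $\sqrt\lambda\,\tau=t_1\le(t_1/t)^\gamma$. On $[t_1,t_2]$, this gives

$$
\chi_1,\chi_L\lesssim(t_1/t)^\gamma,\qquad\chi_\ell\lesssim\tau^L(t_1/t)^\gamma\quad\text{for all }\ell. \tag{10}
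$$

**Continuation for all time.** Let $\operatorname{cof}W$ be the gradient of $\det W$. By (2), there is $t_*=t_*(L,\mu)\le1$ such that $\operatorname{cof}W$ and $R/\mu$ lie within Frobenius distance $1/(10L)$ of $e_2e_2^\top$ on $[0,2t_*]$, provided $\rho_0$ and $\lambda$ are small. Take $t_2\le t_*$. Take $\rho_0$ so small that $e^{-t_*/2}(\mu+\rho_0)<\mu-\rho_0$.

By (10), $\chi_L(t_2)<1$ for small $c$. Let $t_3$ be the first later time at which $\chi_L=1$, with $t_3=\infty$ if there is none. On $[t_2,t_3)$, we have $\frac12I\preceq\mathcal H\preceq LI$, and therefore

$$
\|R(t)\|_F\le e^{-(t-t_2)/2}\|R(0)\|_F. \tag{11}
$$

We claim that $\sigma_2(W)\gtrsim1$ on this interval. For $t\le2t_*$, this follows from $\det W(t_2)\gtrsim1$ and

$$\frac d{dt}\det W=\langle\operatorname{cof}W,\mathcal HR\rangle_F\ge\mu\Big(\frac12-\frac3{10}\Big)>0 .$$

For $t\ge2t_*$, it follows from

$$\sigma_2(W)\ge\sigma_2(M)-\|R\|_F\ge\mu-\rho_0-e^{-t_*/2}(\mu+\rho_0).$$

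Hence $\int_{t_2}^{t_3}\|W^{-1}\|\,\|R\|_F\,dt\lesssim1$. Equation (3) and Grönwall's inequality give $\chi_\ell(t)\lesssim\chi_\ell(t_2)$ on $[t_2,t_3)$ for every $\ell$. In particular, $\chi_L\lesssim t_1^\gamma$, which forces $t_3=\infty$ when $c$ is small. Since $e^{t_2/2}<2$ and $\|R\|_F$ is nonincreasing, (11) proves part (a).

**The undamped limit.** Let $\eta=\gamma/(4L+8)$ and suppose that $\log(1/s)\le\lambda^{-\eta}$. Then part (a) applies, $\tau\lesssim\lambda^{-\eta}$ and $t_1\le\lambda^{1/4}$. By (10) and the continuation estimate, for all $t\ge\lambda^{1/4}$ and all $\ell$,

$$\chi_\ell(t)\lesssim\lambda^{\gamma/4-(L+1)\eta}=\lambda^\eta .$$

Thus $\|LI-\mathcal H(t)\|\lesssim\lambda^{2\eta}$ at these times. Variation of constants gives

$$
\|R(t)-e^{-Lt}R(0)\|_F\le\int_0^te^{-L(t-u)}\|LI-\mathcal H(u)\|\,\|R(u)\|_F\,du\lesssim\lambda^{1/4}+\lambda^{2\eta}.
$$

This proves part (b). ∎

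## Appendix D: Proof of Theorem 2

Constants in this section depend only on $L$ and $\mu$. Split the parameters into three groups:

- $w$ consists of the first row of $W_1$, the first column of $W_L$, and the $(1,1)$ entries of the middle layers.
- $z_{\rm out}$ consists of the second row of $W_1$ and the second column of $W_L$.
- $z_{\rm in}$ consists of all remaining entries.

Put

$$\zeta=\lambda^{-1/2}|z_{\rm out}|+|z_{\rm in}|,\qquad\varepsilon=\zeta^{L-1}/\lambda .$$

We first derive estimates in the region $\zeta\le\lambda^2$, $|w-w(0)|\le w_0$, where $w_0$ is a small constant. In this region, $\det W_\ell=O(\zeta)$ and $\sigma_2(W)=O(\zeta^L)$. Inequalities for derivatives of norms hold almost everywhere.

Let $(u_i,v_i)$ be the singular vector pairs of $W$. Write

$$R=R'+(u_2^\top Rv_2)\,u_2v_2^\top,\qquad r=\|R'\|_F .$$

The updates are linear in $R$, so we treat the two parts separately.

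**The dormant residual.** The vector $n=B_{\ell-1}^\top u_1$ satisfies $n^\top A_\ell v_1=\sigma_1(W)$ and $n^\top A_\ell v_2=0$. Therefore

$$|A_\ell v_2|=\frac{|n|\,|\det A_\ell|}{\sigma_1(W)}\lesssim\zeta^{\ell-1}.$$

Likewise $|B_\ell^\top u_2|\lesssim\zeta^{L-\ell}$. The preconditioner applied to the layer gradient $B_\ell^\top RA_\ell^\top$ has norm at most $1/\lambda$. Thus this part of $R$ contributes $O(\varepsilon)$ to each $\dot W_\ell$.

**The rotating residual.** For $\ell\ge2$ and $\ell\le L-1$, respectively, expanding the products gives

$$
A_\ell=e_1\mathbf a^\top+e_2\mathbf a'^\top+O(\zeta^2),\qquad B_\ell=\mathbf be_1^\top+\mathbf b'e_2^\top+O(\zeta^2),
$$

where $|\mathbf a|,|\mathbf b|\asymp1$. For $\ell=2$, the vector $\mathbf a'$ is the second row of $W_1$. For $\ell\ge3$, it is an $O(\zeta)$ multiple of $\mathbf a$. Similarly, $\mathbf b'$ is the second column of $W_L$ for $\ell=L-1$, and an $O(\zeta)$ multiple of $\mathbf b$ for $\ell\le L-2$.

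Let $\mathcal K^0_\ell$ be the value of $\mathcal K_\ell$ at $z_{\rm out}=z_{\rm in}=0$, and let $Y^0=(\mathcal K_\ell^0+\lambda)^{-1}R'$. Since $\mathcal K_\ell=\mathcal K^0_\ell+O(\zeta^2)$, replacing $(\mathcal K_\ell+\lambda)^{-1}R'$ by $Y^0$ causes an error $O(r\zeta^2/\lambda^2)=O(r\zeta)$. Up to errors of this size, the contributions of $R'$ to the first, middle and last layers are

$$
\begin{pmatrix}\mathbf b^\top Y^0\\\mathbf b'^\top Y^0\end{pmatrix},\qquad
\begin{pmatrix}\mathbf b^\top Y^0\mathbf a&\mathbf b^\top Y^0\mathbf a'\\\mathbf b'^\top Y^0\mathbf a&0\end{pmatrix},\qquad
\begin{pmatrix}Y^0\mathbf a&Y^0\mathbf a'\end{pmatrix}.
$$

Always $\|Y^0\|_F\le r/\lambda$. In the three respective cases, $\mathbf b^\top Y^0$, $\mathbf b^\top Y^0\mathbf a$ and $Y^0\mathbf a$ are $O(r)$, because they involve only the nonzero eigenvalue of $\mathcal K_\ell^0$. Using $L\ge3$ and the description of $\mathbf a'$ and $\mathbf b'$, we obtain

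$$
|\dot w|\lesssim r+\varepsilon,\qquad|\dot z_{\rm out}|\lesssim r\zeta+\varepsilon,\qquad|\dot z_{\rm in}|\lesssim\frac{r|z_{\rm out}|}{\lambda}+r\zeta+\varepsilon .
$$

Consequently,

$$
\dot\zeta\lesssim(r\zeta+\varepsilon)/\sqrt\lambda. \tag{12}
$$

**Total rotation.** Let $X=\sigma_1(W)u_1v_1^\top$ and $\Phi=\frac12\|M-X\|_F^2-\frac12\sigma_2(M)^2$. On the manifold of rank-one matrices, $\Phi$ has minimum value zero and gradient $-R'$ at $X$. For $M=\operatorname{diag}(1,\mu)$, its Hessian at the minimizer $e_1e_1^\top$ has eigenvalues $1$ and $1\pm\mu$. Hence $\Phi\asymp r^2$ when $w_0$ and $\rho_0$ are small.

We have $A_L^\top A_L\succeq W^\top W/\|W_L\|^2\succeq c''v_1v_1^\top$, and similarly $B_1B_1^\top\succeq c''u_1u_1^\top$, for a constant $c''>0$. Operator monotonicity of $f$, applied to the two end layers, gives

$$\langle R',\mathcal HR'\rangle_F\ge\tfrac12\big(|R'v_1|^2+|u_1^\top R'|^2\big)\ge r^2/2 .$$

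Differentiating the singular value decomposition shows that $\dot X$ equals the projection of $\dot W$ on the tangent space at $X$, up to $O(\sigma_2(W)\|\dot W\|_F)$. Since $\dot W=\mathcal HR'+O(\varepsilon)$,

$$\dot\Phi\le-r^2/4+O(r\varepsilon).$$

Divide by $\sqrt\Phi\asymp r$ and integrate. The locally Lipschitz function $\sqrt\Phi$ has derivative zero almost everywhere on its zero set, so that set causes no difficulty. As $r(0)\le\rho$, we obtain

$$
\int_0^tr\lesssim\rho+\int_0^t\varepsilon. \tag{13}
$$

**Closing the estimates.** Set $\bar\zeta=\lambda^2\tilde s^{1/L}\le\lambda^2$ and $T=\tilde s^{\,1-p}$. Then $T\bar\zeta^{L-2}\le\lambda^2$. Also $\zeta(0)\lesssim\lambda^{-1/2}s^{1/L}$, so $\zeta(0)<\bar\zeta$.

As long as $t\le T$, $\zeta\le\bar\zeta$ and $|w-w(0)|\le w_0$, we have $\int_0^t\varepsilon\le\lambda^3$. By (12), (13) and Grönwall's inequality,

$$
|w-w(0)|\le C'(\rho+\lambda^3),\qquad\zeta\le C'\lambda^{-1/2}e^{C'\rho/\sqrt\lambda}s^{1/L}.
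$$

Take $C=LC'$ in the definition of $\tilde s$. The second bound then equals $C'\sqrt\lambda\,\bar\zeta$. For small $\rho_0$ and $\lambda$, both bounds strictly improve the assumed ones, so they hold throughout $[0,T]$. On this interval, $\sigma_2(W)=O(\lambda^{2L})$, which is at most $\lambda$. ∎

## Appendix E: Proof of Theorem 3

**Positivity.** Let $\tilde f(z)=z/(z+\sqrt\lambda)$. Layer $\ell$ now contributes $\tilde f(B_\ell B_\ell^\top)R\,\tilde f(A_\ell^\top A_\ell)$ to $\dot W$. This is again a positive semidefinite contraction applied to $R$, so Appendix A.1 applies with it in place of $f(\mathcal K_\ell)R$.

Redefine $\phi=\tilde f(\sigma_2(A)^2)$ and $\psi=\tilde f(\sigma_2(B)^2)$. Checking the two eigenvalues gives

$$\tilde f(BB^\top)=\tilde f(\|B\|^2)\big[(1-\psi)S_B+\psi I\big],$$

and the same formula holds for $A^\top A$ with $\phi$ and $S_A$. Under the hypotheses of Lemma 1, it follows that

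$$E_{ij}\asymp\tilde f(\|A\|^2)\,\tilde f(\|B\|^2)\,(g_i+\psi)(h_j+\phi)>0 .$$

The proof of Lemma 2 is therefore unchanged. It gives $E_{ij}\asymp(g_i+\psi)(h_j+\phi)$ on $[0,t_0]$, and in particular (7).

**Collapse.** Repeat Appendix B with $T=t_0$, keeping only the condition $h_2^{(\ell)}\gtrsim1$ in $(\mathrm H_\ell)$. This condition already gives $E_{22}^{(\ell)}\gtrsim g_2^{(\ell)}$, so the bound on $\|W_\ell\|$ is not needed. Only the last case of the three alternatives changes. There, $P_{22}\lesssim\sigma_2(A_{k+1})^2\le\sqrt\lambda$, and

$$E^{(k+1)}_{12}+E^{(k+1)}_{22}\gtrsim\phi_{k+1}\gtrsim P_{22}/\sqrt\lambda .$$

If the first term on the left is the larger, then (iii) holds with $\lambda^{1/4}$ in place of $\sqrt\lambda$. Otherwise, (9) gives

$$\dot\sigma\gtrsim\frac{P_{22}}{\sqrt\lambda}+\frac{\sigma^2}{P_{22}}\ge2\lambda^{-1/4}\sigma .$$

Each of these two possibilities lasts for total time $O(\lambda^{1/4}\log(1/s))=O(c)$. For small $c$, the induction gives $\sigma(t_0)\gtrsim1$, which proves the first claim.

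**Persistence.** In Appendix D, let $Y^0$ be the factored expression applied to $R'$ at $z_{\rm out}=z_{\rm in}=0$. The preconditioner still has norm at most $1/\lambda$, and the approximation error is $O(r\zeta^2\lambda^{-3/2})$. The end layers still give $\langle R',\mathcal HR'\rangle_F\ge r^2/2$. Thus all estimates remain valid.

In addition, the middle layers now satisfy $|\mathbf b^\top Y^0|,|Y^0\mathbf a|\lesssim r/\sqrt\lambda$. The term $r|z_{\rm out}|/\lambda$ therefore improves to $r|z_{\rm out}|/\sqrt\lambda$. With $\zeta=\lambda^{-1/4}|z_{\rm out}|+|z_{\rm in}|$, inequality (12) becomes $\dot\zeta\lesssim\lambda^{-1/4}(r\zeta+\varepsilon)$. The same closing argument proves the second claim. ∎

## Appendix F: Proof of Proposition 1

All layers share the same matrix $Y$, so $\dot W_\ell W_\ell^\top=W_{\ell+1}^\top\dot W_{\ell+1}$. Hence the balance condition $W_\ell W_\ell^\top=W_{\ell+1}^\top W_{\ell+1}$ is preserved. As in Arora et al. (2018), balance implies

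$$A_\ell^\top A_\ell=(W^\top W)^{(\ell-1)/L},\qquad B_\ell B_\ell^\top=(WW^\top)^{(L-\ell)/L}.$$

Write $\sigma_2=\sigma_2(W)$. Then $u_2v_2^\top$ is an eigenvector of $\sum_\ell\mathcal K_\ell$ with eigenvalue $L\sigma_2^p$. The trajectory is analytic, so it admits an analytic singular value decomposition up to signs and ordering (Arora et al., 2019). For almost every $t$,

$$
\dot\sigma_2=\frac{L\sigma_2^p}{L\sigma_2^p+\lambda}\,u_2^\top Rv_2\le\frac{L\|R(0)\|_F}{\lambda}\,\sigma_2^p .
$$

Integrating from $s$ to $b$ and using $L(p-1)=L-2$ proves the bound. ∎
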